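\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Sparsification in Random Order Streams\\ Costs a Single Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online sparsification of sums of arbitrary nonnegative functions.
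Gohda and Kakimura showed that, when the $n$ rows of a matrix arrive in random order, maintaining a spectral approximation by irrevocable decisions costs a factor $\Theta(\log n)$ over the offline optimum.
We prove that the same price applies to every sparsification problem whose offline size is polynomial in $1/\epsilon$.
If a family of nonnegative functions has offline $(1\pm\epsilon)$-sparsifiers of size $D\epsilon^{-p}$ for all $\epsilon$, where $p\ge 2$, then in random order one can maintain a sparsifier of every prefix while keeping $\Oh(D\epsilon^{-p}\,\mathrm{polylog}(1/\epsilon)\log n)$ terms in expectation.
There is no other loss, in particular none in a dimension, a condition number or $D$.
One algorithm serves all families, needs no information except $\epsilon$, and never violates the approximation guarantee; it is not computationally efficient.
The factor $\log n$ is necessary for every family.
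For instance, the optimal number of rows for an online $\ell_1$ subspace embedding of fixed accuracy in random order is $\Theta(d\log n)$.
\end{abstract}

\section{Introduction}

\emph{Sparsification} replaces a long sum of nonnegative functions by a short reweighted one.
For functions $f_1,\dots,f_n\colon\Omega\to[0,\infty)$, a vector $w\in[0,\infty)^n$ is an \emph{$\epsilon$-sparsifier} if
\[
(1-\epsilon)\sum_{t=1}^n f_t\;\le\;\sum_{t=1}^n w_tf_t\;\le\;(1+\epsilon)\sum_{t=1}^n f_t
\]
at every point of $\Omega$. Its \emph{size} is the number of nonzero weights.
The choice $f_t(x)=\ip{a_t}{x}^2$ on $\R^d$ gives spectral approximation, where size $\Oh(d\epsilon^{-2})$ suffices~\cite{BSS}.
Other choices give $\ell_p$ subspace embeddings, hypergraph sparsifiers and clustering coresets.

In the \emph{online setting}, introduced for matrices by Cohen, Musco and Pachocki~\cite{CMP}, the weight $w_t$ is fixed forever when $f_t$ arrives, and the weights must sparsify every prefix of the stream.
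In the worst case nothing can be discarded, as the stream $f,4f,16f,\dots$ shows.
Bounds for arbitrary orders therefore involve a condition number or the bit length of the input.
Gohda and Kakimura~\cite{GK} found that a uniformly random order removes this dependence for spectral approximation: the optimal size becomes $\Theta(d\epsilon^{-2}\log n)$, the offline optimum times $\log n$.

Their optimal upper bound runs on the barrier method of~\cite{BSS,CMP}, and thus on matrix inverses.
For other problems, online algorithms sample by online versions of sensitivities or Lewis weights.
This needs a separate analysis for each problem, and it inherits the logarithmic losses of independent sampling.
We ask whether the mere \emph{existence} of small offline sparsifiers already implies an online algorithm that loses only $\log n$.

\subsection{Our Results}

We show that it does.
A \emph{family} is a set $\F$ of nonnegative functions on an arbitrary set $\Omega$ that is closed under multiplication by nonnegative scalars.
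Let $s_\F(\epsilon)$ be the least $s$ such that every finite list of members of $\F$ has an $\epsilon$-sparsifier of size at most $s$.
Our only assumption is that, for some $D\ge1$, $p\ge2$ and $q\ge0$,
\begin{equation}\label{eq:H}
s_\F(\epsilon)\le D\,\epsilon^{-p}\log^q(2/\epsilon)\qquad\text{for all }\epsilon\in(0,1/2].
\end{equation}

\paragraph{Online random order setting.}
The main result is a single algorithm for all such families.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2]$ there is a randomized online algorithm, depending only on $\epsilon$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For every stream of nonnegative functions, every outcome of the coins and every $\tau$, the weights $w_1,\dots,w_\tau$ are an $\epsilon$-sparsifier of $f_1,\dots,f_\tau$.
\item[\textup{(ii)}] If the stream is a uniformly random ordering of $n\ge2$ members of a family satisfying~\eqref{eq:H}, then the expected number of nonzero weights is at most
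\[
C_{p,q}\,D\,\epsilon^{-p}\log^{p+q+4}(2/\epsilon)\cdot\log n ,
\]
where $C_{p,q}$ depends only on $p$ and $q$.
\end{enumerate}
\end{theorem}

The algorithm is not told $n$, $\F$, $D$, $p$ or $q$.
Any offline bound of the form~\eqref{eq:H}, constructive or not, is therefore automatically a bound for this one online algorithm.

The theorem has two limitations.
First, it concerns size only: the algorithm remembers the recent part of the stream and solves convex programs of exponential size.
Second, it loses a power of $\log(1/\epsilon)$, so for quadratic forms it matches the bound of~\cite{GK} only up to that factor.

\paragraph{Lower bound in the online random order setting.}
The doubling argument that Gohda and Kakimura gave for complete graphs carries over to every family.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1/8]$ and let $\F$ be a family with $s_\F(4\epsilon)<\infty$.
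For all sufficiently large $n$ there are $n$ members of $\F$ with the following property.
If they arrive in random order, then any online algorithm that $\epsilon$-sparsifies all prefixes with probability at least $1/2$ keeps $\Omega(s_\F(4\epsilon)\log n)$ of them in expectation.
\end{theorem}

\paragraph{Applications.}
We insert three offline bounds into Theorem~\ref{thm:main}: the recent $\Oh(d\epsilon^{-2})$ bound of Reis and Rothvoss for $\ell_1$~\cite{RR}, the $\Oh(d\epsilon^{-2}\log(d/\epsilon)\log^{2.5}d)$ bound for sums of seminorms~\cite{JLLS}, and the $k\epsilon^{-4}\mathrm{polylog}(k/\epsilon)$ bound for Euclidean $k$-means~\cite{BCPSS}.

\begin{corollary}\label{cor:app}
In the online random order setting the following expected sizes are achievable.
\begin{enumerate}
\item[\textup{(a)}] For $\ell_1$ subspace embeddings in $\R^d$: $\Oh(d\epsilon^{-2}\log^6(2/\epsilon)\log n)$ rows.
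\item[\textup{(b)}] For sums of seminorms on $\R^d$: $\Oh(d\log^{3.5}(2d)\,\epsilon^{-2}\log^7(2/\epsilon)\log n)$ terms.
\item[\textup{(c)}] For Euclidean $k$-means: $k\epsilon^{-4}\mathrm{polylog}(k/\epsilon)\log n$ points.
\end{enumerate}
\end{corollary}

A sparsifier of $|x_1|+\dots+|x_d|$ needs all $d$ terms.
Hence, for fixed $\epsilon\le1/8$ and large $n$, part~(a) and Theorem~\ref{thm:lower} determine the optimal size for $\ell_1$ to be $\Theta(d\log n)$.
Online Lewis weight sampling~\cite{WY} works in any order, but its bound is $d\epsilon^{-2}\mathrm{polylog}(n\kappa_{\rm OL})$, where $\kappa_{\rm OL}$ is the online condition number.

\paragraph{Outline of the proof.}
We halve the stream repeatedly: a random sign decides whether an item's weight is doubled or set to zero.
The accumulated error is a martingale.
We must keep it inside an order interval \emph{with certainty}, since a union bound or a chaining argument would cost a logarithm.
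Our only control is to leave an item out of a halving step.

We first treat items that are known in advance (Section~\ref{sec:known}).
Assumption~\eqref{eq:H} yields a centered distribution on feasible weight changes that is close to Gaussian in relative entropy.
A potential built from such distributions shows that a constant fraction of the items can take part while the martingale stays confined.
We then replace the unknown future by items from the past (Section~\ref{sec:weak}).
The danger is overfitting to those items.
However, a rule that accepts few items makes too few distinct decisions to overfit, and this forces it to accept many.
Finally, we average this weak rule over many subsamples (Section~\ref{sec:main}).
The averaged rule accepts, with very few exceptions, the items of a class that can be identified beforehand.
The survivors of a halving step are then again in random order, so the step can be repeated.

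\subsection{Related work}

Online row sampling~\cite{CMP} has been extended to low-rank approximation and $\ell_1$~\cite{BDM}, to all $\ell_p$~\cite{WY}, and to clustering~\cite{WZZ}.
Adaptive adversaries are treated in~\cite{KS,GKPZZ}.
These results are specific to their problems and do not exploit a random order.
Dong and Yoshida~\cite{DY} and Sakaue and Yoshida~\cite{SY} convert offline algorithms into random order ones, but they bound regret and require the offline algorithm to be stable.
Keeping a signed sum small is the subject of online discrepancy theory~\cite{ALS,KRR}, whose general guarantees lose factors that grow with $n$.

Several of our ingredients have precedents.
Repeated halving with the important terms set aside is standard in offline sparsification; see~\cite{Tal90,CLMMPS,RR}.
Lemma~\ref{lem:width} follows the way in which a balancing hypothesis is turned into a bound on a shattering dimension in~\cite{Tal92,MV}.
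Reis and Rothvoss~\cite{RR} also use hypercontractivity and a one-sided constraint, in a volume argument for zonotopes.
Our potential is a Gaussian relative of the entropic barrier~\cite{BE}, and we stop coordinates at a threshold as in~\cite{LM}.
Replacing the future by a sample is known as random playout~\cite{RSS}.
We analyze it by counting as in sample compression~\cite{LW} and by pairing a forward with a reverse martingale, a device also used in~\cite{ACSZ}.
The averaging in Section~\ref{sec:main} is Hoeffding's treatment of $U$-statistics~\cite{Hoe}.

\subsection{Organization}

Section~\ref{sec:prelim} lists the tools and extracts the one consequence of~\eqref{eq:H} that we use.
Sections~\ref{sec:known} and~\ref{sec:weak} construct the confined martingale for known and for unknown items.
Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

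\section{Preliminaries}\label{sec:prelim}

Inequalities between functions are pointwise, logarithms are natural, and $|x|$ is the Euclidean norm of a vector $x$.
The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed.
For $U\subseteq[m]$ we view $\R^U$ as a coordinate subspace of $\R^m$ and write $\gamma_U$ for its standard Gaussian measure.
The vector $g$ is always standard Gaussian, and $\KL$ is relative entropy.
\emph{Random signs} are independent and uniform on $\{\pm1\}$.

\subsection{Probabilistic Tools}

A set $H\subseteq[0,1]^m$ \emph{$t$-shatters} $I\subseteq[m]$ if there is $r\in\R^I$ such that, for every $\sigma\in\{\pm1\}^I$, some $h\in H$ satisfies $\sigma_i(h_i-r_i)\ge t$ for all $i\in I$.
Let $v(t)$ be the largest size of such a set $I$.
Mendelson and Vershynin~\cite{MV} proved that $H$ can be covered by $(2/t)^{Cv(ct)}$ Euclidean balls of radius $t\sqrt m$.
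Together with Dudley's entropy integral this gives the following.

\begin{theorem}[\cite{MV}]\label{thm:MV}
For every $H\subseteq[0,1]^m$ and $\beta\in(0,1)$,
\[
\E\sup_{h\in H}\ip gh\le C\beta m+C\sqrt m\int_\beta^1\sqrt{v(ct)\log(2/t)}\,dt .
\]
\end{theorem}

We use five classical facts about Gaussian and log-concave measures; see~\cite{BGL,BGVV}.
\begin{enumerate}
\item[(G1)] (Nelson) The Ornstein--Uhlenbeck operator satisfies $\|T_\rho h\|_{r'}\le\|h\|_r$ whenever $1<r\le r'$ and $\rho^2\le(r-1)/(r'-1)$. Also $\E[g_iT_\rho h]=\rho\,\E[g_ih]$.
\item[(G2)] (Pr\'ekopa) Marginals of log-concave functions are log-concave.
\item[(G3)] (Brascamp--Lieb) If $y$ has a log-concave density with respect to $\gamma_U$, then $\mathrm{Var}\,h(y)\le\E|\nabla h(y)|^2$ for smooth $h$.
\item[(G4)] (Talagrand) Any $y$ can be coupled with $g$ so that $\E|y-g|^2\le2\KL(y\,\|\,\gamma_U)$.
\item[(G5)] (Borell) A real log-concave random variable $Z$ satisfies $\E|Z|\ge c\,(\E Z^2)^{1/2}$.
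\end{enumerate}

The last tool replaces independence for random permutations.
It is due to Carlen, Lieb and Loss~\cite{CLL} when the sets are singletons.

\begin{theorem}[{\cite[Section 4.2.2]{BCLM}}]\label{thm:perm}
Let $\sigma$ be a uniformly random permutation of $[N]$ and let $I_1,\dots,I_R\subseteq[N]$ be disjoint.
If $h_r\ge0$ depends only on the restriction of $\sigma$ to $I_r$, then $\E\prod_rh_r\le\prod_r(\E h_r^2)^{1/2}$.
\end{theorem}

\subsection{From Sparsifiers to Gaussian Width}

Through the end of Section~\ref{sec:main}, the family $\F$ satisfies~\eqref{eq:H}.
To a list $f_1,\dots,f_m\in\F$ we attach the closed convex cone
\[
\cone=\Big\{z\in\R^m:\ \sum_iz_if_i\ge0\Big\}.
\]
Its dual cone $\cone^*\subseteq[0,\infty)^m$ is the closure of the set of vectors $(M(f_i))_i$, where $M$ ranges over the finitely supported nonnegative measures on $\Omega$.

\begin{lemma}\label{lem:width}
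For $\alpha\in(0,1/2]$ there is an integer $m(\alpha)$ with $2\le m(\alpha)\le C_{p,q}D\alpha^{-p}\log^{q+3}(2/\alpha)$ such that every list of $m\ge m(\alpha)$ members of $\F$ satisfies
\[
\E\sup_{M\in\cone^*}\sum_{i=1}^mg_i\min(M_i,1)\le\alpha m .
\]
For a list of arbitrary length $m$, the left side is at most $\alpha(m+m(\alpha))$.
\end{lemma}

\begin{proof}
Let $H=\{(\min(M_i,1))_i:M\in\cone^*\}$, and suppose that $H$ $t$-shatters a nonempty set $I$ around $r$.
Then $t\le r_i\le1-t$.
For each $\sigma$, the untruncated witness $M^\sigma$ also satisfies $\sigma_i(M^\sigma_i-r_i)\ge t$ on $I$.
For any $z\in\R^I$, the choice $\sigma=\mathrm{sign}(z)$ gives $\ip z{M^\sigma-r}\ge t\|z\|_1$.
By convexity, the projection of $\cone^*$ to $\R^I$ therefore contains the box $r+[-t,t]^I$.

Let $w$ be a $(t/2)$-sparsifier of $(f_i)_{i\in I}$ whose support $S$ has size at most $s_\F(t/2)$.
Every $M$ in the projection satisfies $|\ip wM-\ip\one M|\le\frac t2\ip\one M$.
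The two points $M^\pm=r\pm t\one_{I\setminus S}$ have the same inner product with $w$, so
\[
2t|I\setminus S|=\ip\one{M^+-M^-}\le\tfrac t2\ip\one{M^++M^-}\le t|I| .
\]
Thus $v(t)\le2s_\F(t/2)$.
Since $p\ge2$, the integral in Theorem~\ref{thm:MV} is at most $C_{p,q}\sqrt D\,\beta^{1-p/2}\log^{(q+3)/2}(2/\beta)$.
Taking $\beta=c\alpha$ gives the first claim.
The second follows by appending $m(\alpha)$ zero functions.
\end{proof}

From now on $\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small absolute constant, and
\[
\delta=\delta(\alpha)=32e^3\alpha\log(1/\alpha)\le1 .
\]

\section{A confined martingale for known items}\label{sec:known}

The following quantity measures how much a martingale can move without ever exceeding a given budget.

\begin{definition}[Gain]
Let $B,\varphi_1,\dots,\varphi_m$ be nonnegative functions and $x$ a real function on $\Omega$, and let $\zeta_1,\dots,\zeta_m$ be random signs.
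The \emph{gain} $G_B(x;\varphi_1,\dots,\varphi_m)$ is the maximum of $\E\sum_t\theta_t$ over all \emph{amplitudes} $\theta_t=\theta_t(\zeta_1,\dots,\zeta_{t-1})\in[0,1]$ such that
\[
\Big|x+\sum_{t=1}^m\theta_t\zeta_t\varphi_t\Big|\le B\qquad\text{for all }\zeta\in\{\pm1\}^m.
\]
It is $-\infty$ if there are no such amplitudes.
\end{definition}

Averaging over the signs shows that the gain is finite exactly when $|x|\le B$.
The constraints are jointly convex in $(x,\theta)$, so the gain is concave in $x$.
It does not decrease when $B$ grows or when functions are inserted into the sequence.
Separating the first step gives
\begin{equation}\label{eq:dp}
G_B(x;\varphi_1,\dots,\varphi_m)=\max_{\theta\in[0,1]}\Big[\theta+\frac12\sum_\pm G_B(x\pm\theta\varphi_1;\varphi_2,\dots,\varphi_m)\Big].
\end{equation}

Put $\kappa=\frac14\E[g_1\tanh g_1]\in(0,1/4)$.
The goal of this section is the next statement.

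\begin{proposition}\label{prop:known}
Let $f_1,\dots,f_m\in\F$ with $m\ge m(\alpha)$, and let $F=\sum_if_i$.
For a uniformly random permutation $\sigma$,
\[
\E\,G_{6\delta F}(0;f_{\sigma(1)},\dots,f_{\sigma(m)})\ge\kappa m/64 .
\]
\end{proposition}

\subsection{A Nearly Gaussian Feasible Distribution}

\begin{lemma}\label{lem:measure}
In the setting of Proposition~\ref{prop:known} there are numbers $b_i\in(0,2]$, at least $m/2$ of which are at least $1/2$, and a random vector $y\in\R^m$ such that
\[
\E y=0,\qquad\KL(y\,\|\,\gamma_{[m]})\le3\alpha^4m,\qquad 2\delta F+\sum_iy_ib_if_i\ge0\ \text{ almost surely}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\alpha^4$ and $L=\log(1/\tau)$, so that $\delta=8e^3L\alpha$.
Write $a\circ g$ for the coordinatewise product.
In the space $L^2(\gamma_{[m]};\R^m)$ consider the convex, weakly compact set
\[
\mathcal B=\Big\{\delta\one+a\circ g+h(g):\ a\in[0,1]^m,\ \sum_ia_i\ge\tfrac34m,\ \E h=0,\ \|h_i\|_2\le\delta\tau\text{ for all }i\Big\}.
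\]
We claim that some member of $\mathcal B$ takes its values in $\cone$.

Suppose not.
Then $\mathcal B$ is strictly separated from the closed cone of $\cone$-valued functions.
So there is a square integrable $M=M(g)$ with values in $\cone^*$ such that $\E\ip MZ<0$ for all $Z\in\mathcal B$.
Let $\lambda_i=\E M_i+\tau\sqrt{\mathrm{Var}\,M_i}$.
Choosing $h_i$ proportional to $M_i-\E M_i$, we obtain
\begin{equation}\label{eq:sep}
\sum_i\big(\delta\lambda_i+a_i\E[g_iM_i]\big)<0\qquad\text{for all admissible }a .
\end{equation}

Let $I=\{i:\E[g_iM_i]<-\delta\lambda_i\}$, and fix $i\in I$.
Then $\lambda_i>0$, and since $M_i\ge0$ we have $\|M_i\|_1\le\lambda_i$ and $\|M_i\|_2\le\lambda_i/\tau$.
H\"older's inequality gives $\|M_i\|_{1+1/L}\le\tau^{-2/(L+1)}\lambda_i\le e^2\lambda_i$.
By (G1), the function $N_i=T_{1/L}M_i/(e^3\lambda_i)$ satisfies $\|N_i\|_{L+1}\le1/e$. Hence
\[
\E(N_i-1)_+^2\le\E N_i^{L+1}\le\tau,\qquad\text{while}\qquad-\E[g_iN_i]>\frac\delta{e^3L}=8\alpha .
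\]
The function $T_{1/L}M$ takes values in $\cone^*$.
So $(N_i)_{i\in I}$, extended by zeros, lies in the dual cone of the list that has $f_i/(e^3\lambda_i)$ for $i\in I$ and $0$ elsewhere.
Lemma~\ref{lem:width} for this list and the symmetry of $g$ yield
\[
8\alpha|I|\le\E\sum_{i\in I}(-g_i)\min(N_i,1)+\sum_{i\in I}\E\big[|g_i|(N_i-1)_+\big]\le\alpha m+\sqrt\tau\,m\le2\alpha m .
\]
Thus $|I|\le m/4$, and $a=\one_{[m]\setminus I}$ contradicts~\eqref{eq:sep}. This proves the claim.

Take $a$ and $h$ from the claim, and let $\varsigma^2=\delta^2/(2L)$.
Let $u$ be independent of $g$ and distributed as $N(0,\varsigma^2\mathrm{Id})$ conditioned on $[-\delta,\delta]^m$.
The vector $Y=a\circ g+h(g)+u$ is centered.
Also $2\delta\one+Y\in\cone$, because $\delta\one+u$ has nonnegative coordinates.
The conditioning event has probability at least $(1-\tau)^m$.
As $u$ is symmetric, every fixed vector $h_0$ satisfies
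\[
\KL\big(h_0+u\,\|\,N(0,\varsigma^2\mathrm{Id})\big)\le\frac{|h_0|^2}{2\varsigma^2}+2\tau m .
\]
Let $g'$ be an independent copy of $g$. By joint convexity of relative entropy,
\[
\KL(Y\,\|\,a\circ g+\varsigma g')\le L\tau^2m+2\tau m\le3\tau m .
\]
Set $b_i=(a_i^2+\varsigma^2)^{1/2}$ and $y_i=Y_i/b_i$.
Since $\sum_ia_i\ge3m/4$, at least $m/2$ of the $a_i$ are at least $1/2$.
\end{proof}

\subsection{The Potential}

Let $K\subseteq\R^m$ be closed and convex. For $U\subseteq[m]$ and $x\in\R^m$ define
\[
\Phi_U(x)=\sup_{\lambda\in\R^U}\ -\log\int_{\R^U}\one_K(x+y)\,e^{\ip\lambda y}\,d\gamma_U(y)\ \in[0,\infty].
\]

\begin{lemma}\label{lem:phi}
The potential has the following properties.
\begin{enumerate}
\item[\textup{(i)}] $\Phi_U$ is convex.
\item[\textup{(ii)}] If $y$ is a random vector in $\R^U$ with $x+y\in K$ almost surely and $\KL(y\,\|\,\gamma_U)<\infty$, then $\Phi_U(x+\E y)\le\KL(y\,\|\,\gamma_U)$.
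\item[\textup{(iii)}] If $\Phi_U(x)<\infty$, there is a centered $y$ in $\R^U$ with $x+y\in K$ and $\KL(y\,\|\,\gamma_U)=\Phi_U(x)$ whose density with respect to $\gamma_U$ is log-concave. In particular $x\in K$.
\item[\textup{(iv)}] For this $y$ and every $t\in U$, we have $\E\,\Phi_{U\setminus t}(x+\E[y\mid y_t])\le\Phi_U(x)$. In particular $\Phi_{U\setminus t}\le\Phi_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (G2).

For (ii), replacing $y$ by $y-\E y$ lowers the relative entropy by $|\E y|^2/2$, so we may assume that $\E y=0$.
Then Jensen's inequality bounds each integral in the definition of $\Phi_U(x)$ from below by $\exp(-\KL(y\,\|\,\gamma_U))$.

For (iii), suppose first that $0$ is not interior to the section $\{y\in\R^U:x+y\in K\}$.
Then the section lies in a halfspace $\ip\lambda y\le0$ with $\lambda\ne0$, and the integral tends to $0$ along the positive multiples of $\lambda$. This is impossible when $\Phi_U(x)<\infty$.
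So $0$ is interior, the integral tends to infinity with $|\lambda|$, and it has a minimizer $\lambda$.
Let $y$ have density proportional to $\one_K(x+y)e^{\ip\lambda y}$.
Optimality of $\lambda$ says that $\E y=0$, and then $\KL(y\,\|\,\gamma_U)=\Phi_U(x)$.

For (iv), condition on $y_t$ and apply (ii) to the other coordinates of $y$.
By the chain rule, their conditional relative entropy is at most $\KL(y\,\|\,\gamma_U)$ on average.
The last assertion follows from (i).
\end{proof}

The next lemma says that most coordinate directions $\mathbf e_t$ are cheap after a small correction.
The correction can be made to avoid any prescribed set of coordinates.

\begin{lemma}\label{lem:step}
Let $\Phi=\Phi_U(x)<\infty$ and $J\subseteq[m]$.
There are vectors $h^t\in\R^{U\setminus J}$ and numbers $\beta_t\ge|h^t|^2$, for $t\in U\setminus J$, such that $\sum_t\beta_t\le C\Phi$ and
\[
\frac12\sum_\pm\Phi_{U\setminus t}\big(x\pm\kappa(\mathbf e_t-h^t)\big)\le\Phi+\beta_t\qquad\text{whenever }\beta_t\le1 .
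\]
\end{lemma}

\begin{proof}
Take $y$ from Lemma~\ref{lem:phi}(iii).
Let $\Sigma$ be its covariance matrix and write $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$.
By (G3), $\Sigma\preceq\mathrm{Id}$.
By (G4), we can couple $y$ with $g$ so that $\E|y-g|^2\le2\Phi$.
We combine two kinds of moves.

\emph{Revealing a coordinate.}
Let $\psi_t=\frac12(\tanh y_t-\E\tanh y_t)\in[-1,1]$ and $d^t=\E[\psi_ty]$.
The point $x\pm d^t$ is the mean of $x+\E[y\mid y_t]$ under the density $1\pm\psi_t$.
So Lemma~\ref{lem:phi}(i) and (iv) give
\begin{equation}\label{eq:reveal}
\frac12\sum_\pm\Phi_{U\setminus t}(x\pm d^t)\le\Phi .
\end{equation}
We also have
\[
d^t-2\kappa\mathbf e_t=\tfrac12\E[(\tanh y_t-\tanh g_t)\,y]+\tfrac12\E[\tanh(g_t)(y-g)] .
\]
Since $\Sigma\preceq\mathrm{Id}$, every real random variable $Z$ satisfies $|\E[Zy]|^2\le\E Z^2$.
The variables $\tanh g_t$ are orthogonal and have norm at most $1$, so also $\sum_t(\E[Z\tanh g_t])^2\le\E Z^2$.
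For each of the two terms, the squared norms therefore sum over $t$ to at most $\frac14\E|y-g|^2$. Hence
\begin{equation}\label{eq:dt}
\sum_{t\in U}|d^t-2\kappa\mathbf e_t|^2\le2\Phi .
\end{equation}

\emph{Tilting.}
The compact convex set $\{\E[\psi y]:|\psi|\le1\}$ has support function $z\mapsto\E|\ip zy|$.
By (G5) it contains the ellipsoid $\{\|v\|_\Sigma\le c\}$.
Subtracting a constant from $\psi$ does not change $\E[\psi y]$.
So every $v\in\R^U$ equals $\E[\psi y]$ for a function $\psi$ of $y$ with $\E\psi=0$ and $|\psi|\le C_0\|v\|_\Sigma$.
Suppose that $C_0\|v\|_\Sigma\le1$.
Reweighting $y$ by $1\pm\psi$ then gives two distributions with means $\pm v$.
Their relative entropies with respect to $\gamma_U$ average to $\Phi+\frac12\sum_\pm\E[(1\pm\psi)\log(1\pm\psi)]\le\Phi+\E\psi^2$.
By Lemma~\ref{lem:phi}(ii) and (iv),
\begin{equation}\label{eq:tilt}
\frac12\sum_\pm\Phi_{U\setminus t}(x\pm v)\le\Phi+C_0^2\|v\|_\Sigma^2 .
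\end{equation}

\emph{Combining the moves.}
Let $z_1,\dots,z_r$ be an orthonormal basis of eigenvectors for the eigenvalues of $\Sigma$ below $1/4$.
Let $E$ be their orthogonal complement in $\R^U$, and $\Pi$ the projection onto their span.
Each $z_j$ has $\E\ip{z_j}{y-g}^2\ge1/4$, so $r\le8\Phi$.
The subspace $E\cap\R^{U\setminus J}$ has codimension at most $r$ in $\R^{U\setminus J}$.
Let $h^t$ be the projection of $\mathbf e_t$ onto its orthogonal complement in $\R^{U\setminus J}$.
Then $\mathbf e_t-h^t\in E$ and $\sum_t|h^t|^2\le r$.

Put $v^t=2\kappa(\mathbf e_t-h^t)-d^t$.
By~\eqref{eq:dt}, $\sum_t|v^t|^2\le C\Phi$. Moreover $\Pi v^t=-\Pi d^t$.
By (G3), the covariance matrix of $(\psi_t)_t$ is at most $\frac14\mathrm{Id}$, and therefore
\[
\sum_t\|\Pi d^t\|_\Sigma^2=\sum_{j=1}^r\sum_t\frac{(\E[\psi_t\ip{z_j}y])^2}{\E\ip{z_j}y^2}\le\frac r4 .
\]
It follows that $\sum_t\|v^t\|_\Sigma^2\le4\sum_t|v^t|^2+r/4\le C\Phi$.
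Define $\beta_t=|h^t|^2+C_0^2\|v^t\|_\Sigma^2$.
The point $x\pm\kappa(\mathbf e_t-h^t)$ is the midpoint of $x\pm d^t$ and $x\pm v^t$.
Convexity, \eqref{eq:reveal} and~\eqref{eq:tilt} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Take $b$ from Lemma~\ref{lem:measure} and let $K=\{z:2\delta F+\sum_iz_ib_if_i\ge0\}$.
By Lemma~\ref{lem:phi}(ii), $\Phi_{[m]}(0)\le3\alpha^4m$.

We process the first $\lceil m/4\rceil$ indices of the random order and give amplitude $0$ to the rest.
We maintain the set $U$ of unprocessed indices and three vectors $x,H^+,H^-$, all initially zero.
Write $\Phi^\pm=\Phi_U(\pm x-H^\pm)$ and $J^\pm=\{i:|H^\pm_i|>\delta\}$.
Before each step, apply Lemma~\ref{lem:step} to $\pm x-H^\pm$ and $J^\pm$, obtaining $h^{t,\pm}$ and $\beta_t^\pm$.
Call $t\in U$ \emph{blocked} if $t\in J^+\cup J^-$ or $\max(\beta^+_t,\beta^-_t)>\delta^2$.

Let $t$ be the next index, which is uniform in $U$, and let $\zeta$ be its sign.
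If $t$ is not blocked and $b_t\ge1/2$, give it the amplitude $\kappa b_t\in[\kappa/2,1]$ and update
\[
x\leftarrow x+\kappa\zeta\mathbf e_t,\qquad H^\pm\leftarrow H^\pm\pm\kappa\zeta h^{t,\pm}.
\]
Otherwise give it amplitude $0$. In both cases remove $t$ from $U$.
For a fixed order, each amplitude depends only on earlier signs.

\emph{Feasibility.}
The potentials stay finite, so $\pm x-H^\pm\in K$.
A coordinate of $H^\pm$ changes by at most $\delta$ in a step, and never changes again once its absolute value exceeds $\delta$.
Hence $\|H^\pm\|_\infty\le2\delta$.
Since $b_i\le2$, we get $\pm\sum_ix_ib_if_i\ge-6\delta F$, as required.

\emph{Gain.}
Before every step $|U|\ge3m/4$.
By Lemmas~\ref{lem:phi}(iv) and~\ref{lem:step}, the conditional expected increase of $\Phi^\pm$ in one step is at most $C\Phi^\pm/m$.
The same bound holds for $|H^\pm|^2$.
So $\E\Phi^\pm$ and $\E|H^\pm|^2$ remain at most $C\alpha^4m$.
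The number of blocked indices is at most $\sum_\pm(|H^\pm|^2+C\Phi^\pm)/\delta^2$.
Its expectation is at most $C\alpha^2m\le m/8$.
At least $m/4$ indices in $U$ have $b_t\ge1/2$.
Thus each step has a nonzero amplitude with probability at least $1/8$, and the expected total amplitude is at least $\frac m4\cdot\frac18\cdot\frac\kappa2$.
\end{proof}

\section{A confined martingale for unknown items}\label{sec:weak}

After a few halving steps, the items carry random weights. We describe such streams as follows.

\begin{definition}[Marked Random Order]
Take $N$ labeled members of $\F$, each with its own finitely supported distribution on $[0,\infty)$ of mean $1$.
A \emph{marked random order} places them in uniformly random order and lets each draw a weight independently from its distribution.
A position then holds an \emph{entry} $e=(f,W)$, and we write $\varphi(e)=Wf$.
The entry is \emph{alive} if $W>0$ and \emph{dead} otherwise.
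The \emph{density} $\nu$ is the probability that a given position is alive.
\end{definition}

Given the entries at some fixed positions, the other positions again form a marked random order.

\subsection{Algorithm}

Algorithm~\ref{alg:weak} is given two strings of $\ell$ entries in advance.
The \emph{budget string} determines the allowed error, and the \emph{ghost string} stands in for the future.
A third string, the \emph{input string}, arrives online, and one ghost is dropped at each step.
Let $\theta_*=2^{-13}\kappa$.

\begin{algorithm}[htbp]
\caption{$\mathsf{WeakRule}(\ell,\eta)$}\label{alg:weak}
\begin{algorithmic}
\STATE{{\bf Input:} a budget string; ghosts $u_1,\dots,u_\ell$; online, entries $v_1,\dots,v_\ell$ with signs $\zeta_1,\dots,\zeta_\ell$.}
\STATE{{\bf Output:} amplitudes $\theta_1,\dots,\theta_\ell$.}
\STATE{Let $S$ be the \emph{unweighted} sum of the functions in the budget string. Set $x_0\leftarrow0$.}
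\STATE{For $0\le t\le\ell$, let $G_t(x)$ be the gain $G_{\eta S}(x;\cdot)$ of the sequence $(\varphi(u_i):i>t,\ u_i\text{ alive})$.}
\FOR{$t=1,\dots,\ell$}
\STATE{Call $e$ \emph{cheap at time $t$} if it is alive and $G_t(x_{t-1})-\frac12\sum_\pm G_t(x_{t-1}\pm\theta_*\varphi(e))\le1$.}
\STATE{$\theta_t\leftarrow\theta_*$ if $v_t$ is cheap at time $t$, and $\theta_t\leftarrow0$ otherwise.}
\STATE{$x_t\leftarrow x_{t-1}+\theta_t\zeta_t\varphi(v_t)$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The amplitude $\theta_t$ does not depend on $\zeta_t$ or on anything that arrives later, and dead entries get amplitude $0$.
A cheap step leads to a finite gain for both signs. So, for arbitrary nonnegative functions and arbitrary signs,
\begin{equation}\label{eq:safe}
|x_t|\le\eta S\qquad\text{for all }t .
\end{equation}

\subsection{Analysis}

\begin{proposition}\label{prop:weak}
There is an absolute constant $c_1\in(0,1)$ with the following property.
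Suppose that the three strings occupy $3\ell$ distinct positions of a marked random order, and that the signs are random and independent of it.
If
\begin{equation}\label{eq:cond}
\eta\ge12\delta(\alpha),\qquad\nu\ell\ge8m(\alpha),\qquad N\ge12\ell/\theta_*,
\end{equation}
then $\E\sum_t\theta_t\ge c_1\nu\ell$.
\end{proposition}

We first show that the ghosts have a large gain, even though the budget comes from other items.

\begin{lemma}\label{lem:gain}
Under the same assumptions, $\E\,G_0(0)\ge4\theta_*\nu\ell$.
\end{lemma}

\begin{proof}
Write $\varphi_i=\varphi(u_i)$, and let $\varphi'_1,\dots,\varphi'_\ell$ be the weighted functions of the budget string.
For a function $B\ge0$ define the \emph{deficiency}
\[
\mathrm{def}(B)=\min\Big\{\sum_i(1-b_i):\ b\in[0,1]^\ell,\ \sum_ib_i\varphi_i\le B\Big\}=\sup_M\Big[\sum_i\min(M(\varphi_i),1)-M(B)\Big].
\]
Here $M$ ranges over the finitely supported nonnegative measures, and the equality is the minimax theorem.
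The deficiency is convex in $B$, and averaging $\sum_i\varphi'_i$ over the weights of the budget string gives $S$. Hence
\[
\E\,\mathrm{def}(S)\le\E\,\mathrm{def}\Big(\sum_i\varphi_i'\Big)\le\E\sup_M\sum_i\big(\min(M(\varphi_i),1)-\min(M(\varphi'_i),1)\big).
\]
Swapping $\varphi_i$ with $\varphi'_i$ for any set of indices preserves the joint law.
By symmetrization and the comparison of random signs with Gaussians, the right side is at most $\sqrt{2\pi}\,\E\sup_M\sum_ig_i\min(M(\varphi_i),1)$.
Only alive ghosts contribute, so Lemma~\ref{lem:width} gives
\[
\E\,\mathrm{def}(S)\le\sqrt{2\pi}\,\alpha(\nu\ell+m(\alpha))\le3\alpha\nu\ell .
\]

The number of alive ghosts has mean $\nu\ell\ge16$.
Its variance is at most $\nu\ell$, because the indicators have nonpositive covariances.
By the inequalities of Chebyshev and Markov, with probability at least $1/2$ there are at least $\nu\ell/2$ alive ghosts and $\mathrm{def}(S)\le\nu\ell/8$.
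In that case at least $\nu\ell/4$ alive ghosts have $b_i\ge1/2$ in an optimal $b$.
So there is a set $I$ of exactly $m=\lfloor\nu\ell/8\rfloor\ge m(\alpha)$ alive ghosts with $\sum_{i\in I}\varphi_i\le2S$.

Choose these ghosts as a function of the budget string and the unordered set of ghosts. They then appear in uniformly random order.
Since $6\delta\sum_{i\in I}\varphi_i\le\eta S$, Proposition~\ref{prop:known} gives
\[
\E\,G_0(0)\ge\frac12\cdot\frac\kappa{64}\cdot\frac{\nu\ell}{16}=4\theta_*\nu\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $X$ be the number of $t$ for which the ghost $u_t$ is cheap at time $t$, and $Y$ the number for which $v_t$ is.
Let $\varrho_t$ be the probability that a fresh entry is cheap at time $t$. By a fresh entry we mean a uniformly random one of all $N$ items, with a newly drawn weight.

\emph{Many ghosts or many input entries are cheap.}
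For an alive $u_t$, the function
\[
\theta\mapsto G_t(x_{t-1})-\tfrac12\textstyle\sum_\pm G_t(x_{t-1}\pm\theta\varphi(u_t))
\]
is nonnegative and nondecreasing on $[0,1]$, by concavity of $G_t$.
If $u_t$ is not cheap, it exceeds $1$ for $\theta\ge\theta_*$.
Thus~\eqref{eq:dp} gives
\[
G_{t-1}(x_{t-1})-G_t(x_{t-1})\le\theta_*\one[u_t\text{ alive}]+\one[u_t\text{ cheap}].
\]
Also $\E[G_t(x_{t-1})-G_t(x_t)]\le\Prob[v_t\text{ cheap}]$.
Sum both inequalities over $t$, and use $G_\ell(x_\ell)=0$ and Lemma~\ref{lem:gain}:
\begin{equation}\label{eq:w1}
3\theta_*\nu\ell\le\E X+\E Y .
\end{equation}

\emph{Exposing the input forward.}
Just before $v_t$ arrives, fewer than $3\ell$ items have been exposed.
The conditional probability that $v_t$ is cheap is at least $\varrho_t-\frac1N\sum_f\Prob[f\text{ draws a positive weight}]$, where the sum is over the exposed items.
The expectation of that sum is at most $3\ell\nu$. Therefore
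\begin{equation}\label{eq:w2}
\E\sum_t\varrho_t\le\E Y+\frac{3\ell^2\nu}N\le\E Y+\frac{\theta_*\nu\ell}4 .
\end{equation}

\emph{Exposing the ghosts backward.}
Condition on the budget string, the input string and the signs.
Let $V$ be the set of $t$ with $v_t$ alive.
For a fixed $A\subseteq V$ put $x^A_t=\theta_*\sum_{i\in A,\,i\le t}\zeta_i\varphi(v_i)$.
Define cheapness, $X^A$ and $\varrho^A_t$ as before with $x^A$ in place of $x$, and declare that nothing is cheap at time $t$ if $G_t(x^A_{t-1})=-\infty$.

The set of cheap entries at time $t$ now depends only on $u_{t+1},\dots,u_\ell$.
Given these ghosts, $u_t$ is cheap with probability at most $\frac N{N-3\ell}\varrho_t^A\le2\varrho^A_t$.
Exposing $u_\ell,u_{\ell-1},\dots,u_1$ in turn and using $1+2(e-1)\varrho\le e^{4\varrho}$, we obtain
\[
\E\exp\Big(X^A-4\sum_t\varrho_t^A\Big)\le1 .
\]
Multiply by $\theta_*^{|A|}e^{-\theta_*|V|}$ and sum over $A$. These coefficients add up to at most $1$.
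Inside the expectation, keep only the term of the set $A$ that the algorithm actually accepts:
\[
\E\exp\Big(X-4\sum_t\varrho_t-Y\log(1/\theta_*)-\theta_*|V|\Big)\le1 .
\]
Removing the conditioning and applying Jensen's inequality gives
\begin{equation}\label{eq:w3}
\E X\le4\,\E\sum_t\varrho_t+\log(1/\theta_*)\,\E Y+\theta_*\nu\ell .
\end{equation}

Together, \eqref{eq:w1}, \eqref{eq:w2} and~\eqref{eq:w3} give $\theta_*\nu\ell\le(5+\log(1/\theta_*))\,\E Y$.
Since $\sum_t\theta_t=\theta_*Y$, the proposition holds with $c_1=\theta_*^2/(5+\log(1/\theta_*))$.
\end{proof}

\section{Sparsification in the online random order setting}\label{sec:main}

As in~\cite{GK}, we cut the stream into \emph{blocks} of positions $(T,2T]$, where $T$ doubles each time. The last block may be incomplete.
Each block passes through a sequence of \emph{levels}, and each level performs one halving step.
The levels are trained on the positions in $(T/2,T]$.

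\subsection{One Level}\label{sec:level}

A level has parameters $\ell$, $R$ and $\eta$, with $\ell R\le T$.
A \emph{context} $\Gamma$ consists of a budget string, a ghost string, and a string of $\ell$ \emph{recent} entries with signs.
For an entry $e$ and $i\in[\ell]$, run $\mathsf{WeakRule}(\ell,\eta)$ on the input that consists of the last $i-1$ recent entries followed by $e$.
Let $\Theta(\Gamma,e)\in[0,1]$ be the average over $i$ of the amplitude that $e$ receives.

The level owns a \emph{training segment} of $6\ell R$ positions before the block.
Suppose that each position $t$ of the segment and of the block holds an entry $e_t$ and a sign $\zeta_t$.
The two halves of the segment are used as follows.
\begin{itemize}
\item The first half forms $R$ disjoint contexts $\Gamma_1,\dots,\Gamma_R$.
An entry $e$ is \emph{light} if $\frac1R\sum_r\Theta(\Gamma_r,e)\ge c_1/2$. Light entries are alive.
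\item The second half is cut into \emph{rounds} of $R$ positions: $\ell$ budget rounds, $\ell$ ghost rounds and $\ell$ warm-up rounds.
The block is also cut into consecutive rounds of $R$ positions, which we regard as following the warm-up rounds.
For $t$ in the block, form a context by picking one position from each budget round, each ghost round, and each of the $\ell$ rounds preceding the round of $t$.
Let $A_t$ be the average of $\Theta(\Gamma,e_t)$ over all these contexts.
\end{itemize}
Note that $A_t$ depends neither on $\zeta_t$ nor on later positions. Put $a_*=c_1/4$.

\begin{lemma}\label{lem:error}
Let $F'$ be the unweighted sum of the functions in the training segment.
For all entries, all signs and all $\tau$ in the block,
\[
\Big|\sum_{T<t\le\tau}A_t\zeta_t\varphi(e_t)\Big|\le\frac{4\eta T}{\ell R}\,F' .
\]
\end{lemma}

\begin{proof}
Ignore the positions after $\tau$, and complete the last round with dead entries.
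Pick one position from every round, uniformly and independently.
Let $S$ be the unweighted sum over the picks in the budget rounds, so that $\E S\le F'/R$.

Start a run of $\mathsf{WeakRule}$ at each of the last $\ell-1$ warm-up rounds and at each round of the block.
A run uses the picked budget and ghost strings, and reads the picks of up to $\ell$ consecutive rounds.
There are at most $T/R+\ell\le2T/R$ runs.
The contribution of the block to the signed sum of a run is a difference of two of its partial sums.
By~\eqref{eq:safe}, it is at most $2\eta S$ in absolute value.

Each pick $t$ in the block is read by exactly $\ell$ runs, once at each place $i\in[\ell]$.
Adding up the runs and dividing by $\ell$ therefore gives
\[
\Big|\sum_{t>T\text{ picked}}\Theta(\Gamma^t,e_t)\,\zeta_t\varphi(e_t)\Big|\le\frac{4\eta T}{\ell R}\,S,
\]
where $\Gamma^t$ is the context of $t$ formed by the picks.
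Take the expectation over the picks and multiply by $R$.
\end{proof}

\begin{lemma}\label{lem:light}
Suppose that the entries come from a marked random order of density $\nu$, and that the signs are random and independent of it.
For every position $t$ of the block:
\begin{enumerate}
\item[\textup{(i)}] $\Prob[e_t\text{ is light and }A_t<a_*]\le2\nu\exp(-c_1^2R/64)$;
\item[\textup{(ii)}] if~\eqref{eq:cond} holds, then $\Prob[e_t\text{ is light}]\ge c_1\nu/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on $e_t$, which we may assume to be alive.
By exchangeability, $\Theta(\Gamma,e_t)$ has the same mean $a$ for every context $\Gamma$ on fixed positions other than $t$.
Let $Y_1,\dots,Y_R$ be its values on $R$ disjoint contexts.
Given the order of the items they are independent, and the conditional law of $Y_r$ depends only on the items in its own context.
Theorem~\ref{thm:perm}, Jensen's inequality and Hoeffding's lemma give, for all real $\lambda$,
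\[
\E\exp\Big(\lambda\sum_r(Y_r-a)\Big)\le\prod_r\big(\E\,e^{2\lambda(Y_r-a)}\big)^{1/2}\le e^{R\lambda^2/4}.
\]
So the mean of the $Y_r$ deviates from $a$ by $z$ or more in a given direction with probability at most $e^{-Rz^2}$.

The same holds for $A_t$.
Indeed, any ordering of each of the $3\ell$ relevant rounds splits these rounds into $R$ disjoint contexts.
The number $A_t$ is the average of the resulting means over all orderings, so by convexity it obeys the same exponential moment bound.

If $e_t$ is light and $A_t<c_1/4$, then either $\frac1R\sum_r\Theta(\Gamma_r,e_t)\ge a+c_1/8$ or $A_t\le a-c_1/8$. This proves (i).

(ii) By exchangeability and Proposition~\ref{prop:weak}, $\E\,\Theta(\Gamma_r,e_t)\ge c_1\nu$ for each $r$.
The mean over $r$ is at most $\one[e_t\text{ light}]+\frac{c_1}2\one[e_t\text{ alive}]$, which gives (ii).
\end{proof}

\subsection{Algorithm}

\paragraph{Parameters.}
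The block $(T,2T]$ has the levels $k=J,J-1,\dots,1$, which are applied in this order. With a sufficiently large absolute constant $C_1$, let
\[
J=\Big\lceil\frac{\log T}{a_*}\Big\rceil,\quad R_k=\Big\lceil C_1\Big(k+\log\frac1\epsilon\Big)\Big\rceil,\quad\ell_k=\Big\lfloor\frac T{24k^2R_k}\Big\rfloor,\quad\eta_k=\frac{a_*\epsilon}{768k^2},\quad\Delta_k=\frac\epsilon{8k^2}.
\]
Let $T_0\ge2$ be the least power of two such that $\ell_k\ge1$ for all $T\ge T_0$ and $k\le J$.
Then $T_0=\Oh(\log^2(2/\epsilon))$, and $\ell_kR_k\ge T/(48k^2)$ for $T\ge T_0$.
Since $\sum_k6\ell_kR_k\le T/2$, we can fix disjoint training segments for all levels inside $(T/2,T]$.
Each position of a segment receives a random sign $\zeta_t$.

\paragraph{Ideal weights.}
Every position $t$ also has an independent random sign $\xi_t^{(k)}$ for each level, which we call its \emph{coin}.
Level $k$ works with the entries $e_t^{(k)}=(f_t,W_t^{(k)})$, where $W_t^{(J)}=1$ and
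\begin{equation}\label{eq:ideal}
W_t^{(k-1)}=\begin{cases}(1+\xi_t^{(k)})\,W_t^{(k)}&\text{if $e_t^{(k)}$ is light at level $k$},\\ W_t^{(k)}&\text{otherwise}.\end{cases}
\end{equation}
This recursion applies to all positions outside the training segments of the levels $J,\dots,k$.
The ideal weights of past positions are used only for training. Their output weights never change.

\paragraph{Freezing.}
The output weight of a position in the block is normally $W_t^{(0)}$.
To guarantee correctness, a few positions are \emph{frozen} with a different weight.
Call a position of the block \emph{active} at level $k$ if it is light at level $k$ and was not frozen at a higher level.

Fix $k$, and consider auxiliary signs $\zeta_t$ on the block.
Given the stream, the coins and the signs of the training segments, they are generated in the order of the positions, with conditional means
\begin{equation}\label{eq:aux}
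\E_\zeta[\zeta_t\mid\zeta_{T+1},\dots,\zeta_{t-1}]=\begin{cases}\xi_t^{(k)}a_*/A_t&\text{if $t$ is active and }A_t\ge a_*,\\0&\text{otherwise}.\end{cases}
\end{equation}
Here $A_t$ is the quantity of Section~\ref{sec:level} for level $k$. Define
\[
\pi_t^{(k)}=\Prob_\zeta[A_t\ge a_*],
\]
where the probability is over the auxiliary signs only.
The algorithm never samples these signs.
It needs only the number $\pi^{(k)}_t$, a finite sum that is determined when $f_t$ arrives.

\begin{algorithm}[htbp]
\caption{$\mathsf{OnlineSparsify}(\epsilon)$}\label{alg:main}
\begin{algorithmic}
\STATE{{\bf Input:} a stream $f_1,f_2,\dots$ of nonnegative functions, and $\epsilon\in(0,1/2]$.}
\STATE{{\bf Output:} weights $w_1,w_2,\dots$, each fixed on arrival.}
\STATE{Output $w_t=1$ for $t\le T_0$.}
\FOR{$T=T_0,2T_0,4T_0,\dots$}
\STATE{Set up the levels $J,\dots,1$ on the positions $(T/2,T]$, with fresh randomness.}
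\FOR{each arriving position $t\in(T,2T]$}
\FOR{$k=J,\dots,1$}
\STATE{Draw $\xi^{(k)}_t$ and compute $W^{(k-1)}_t$ by~\eqref{eq:ideal}, whether or not $t$ is frozen.}
\IF{$t$ is active at level $k$ and $\pi_t^{(k)}<1-\Delta_k$}
\STATE{Freeze $t$ and output $w_t=(1+\pi_t^{(k)}\xi_t^{(k)})\,W_t^{(k)}$.}
\ENDIF
\ENDFOR
\STATE{If $t$ is not frozen, output $w_t=W_t^{(0)}$.}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Approximation guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix the stream, all random choices of the algorithm, a block $(T,2T]$ and a time $\tau$ in it.
Let $w_t^{(k)}\ge0$ be the output weight of $t$ if $t$ was frozen at a level above $k$, and let $w_t^{(k)}=W_t^{(k)}$ otherwise.
Put $S_k=\sum_{T<t\le\tau}w^{(k)}_tf_t$.
Then $S_J$ is the true sum over this part of the block, and $S_0$ is the output sum.

Fix $k$, and let $F'_k$ be the unweighted sum over its training segment.
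By~\eqref{eq:aux}, $\E_\zeta[A_t\zeta_t]$ equals $a_*\pi_t^{(k)}\xi_t^{(k)}$ for active $t$ and $0$ for all other $t$.
Averaging Lemma~\ref{lem:error} over the auxiliary signs gives
\[
\Big|\sum_{t\le\tau\text{ active}}\pi_t^{(k)}\xi_t^{(k)}W_t^{(k)}f_t\Big|\le\frac{4\eta_kT}{a_*\ell_kR_k}F'_k\le\frac\epsilon4F'_k .
\]
The difference $S_{k-1}-S_k$ is this same sum, except that $\pi_t^{(k)}$ is replaced by $1$ whenever it is at least $1-\Delta_k$. Hence
\[
|S_{k-1}-S_k|\le\frac\epsilon4F'_k+\Delta_kS_k .
\]
Let $Z=\max_k|S_k-S_J|$ pointwise, and let $F'=\sum_{T/2<t\le T}f_t$.
The segments are disjoint and $\sum_k\Delta_k\le\epsilon/4$, so $Z\le\frac\epsilon4F'+\frac\epsilon4(S_J+Z)$.
It follows that
\[
|S_0-S_J|\le\frac\epsilon2(F'+S_J).
\]
Now add this bound over all blocks that meet a given prefix.
Every function of the prefix appears at most once in some $F'$ and at most once in some $S_J$.
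The total error is therefore at most $\epsilon$ times the sum of the prefix.
\end{proof}

\subsubsection{Approximation size}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In this proof, $\Oh(\cdot)$ may depend on $p$ and $q$.
Let $s=D\epsilon^{-p}\log^{p+q+4}(2/\epsilon)$.
There are at most $\log_2n$ blocks and $T_0=\Oh(s)$.
So it suffices to show that a block contributes $\Oh(s)$ nonzero weights in expectation.

Fix a block and a position $t\le n$ in it, and let $\bar\nu_k=\Prob[W_t^{(k)}>0]$.
Condition on the items, coins and signs in the training segments of the levels above $k$.
This fixes which entries are light at those levels.
By~\eqref{eq:ideal}, the weight $W^{(k)}$ at any other position is then a function of the item and the coins at that position, and it has mean $1$ for every item.
Hence the level-$k$ entries at all other positions of the stream form a marked random order.
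(Positions that the algorithm does not use receive coins for the analysis only.)
Its density $\nu_k$ satisfies $\E\nu_k=\bar\nu_k$.
It has $N\ge T/2$ items, so $N\ge12\ell_k/\theta_*$ when $C_1$ is large.

\emph{Ideal weights.}
Choose $\alpha_k=c\,\eta_k/\log(1/\eta_k)$, with $c$ so small that $\alpha_k\le\alpha_0$ and $12\delta(\alpha_k)\le\eta_k$.
Put $s_k=8m(\alpha_k)T/\ell_k$. By Lemma~\ref{lem:width},
\[
s_k\le384k^2R_k\,m(\alpha_k)=\Oh(k^{\Oh(1)}s).
\]
Condition~\eqref{eq:cond} holds whenever $T\nu_k\ge s_k$.
A light entry dies with probability $1/2$, so Lemma~\ref{lem:light}(ii) gives
\[
T\bar\nu_{k-1}\le T\bar\nu_k-a_*\E\big[T\nu_k\one[T\nu_k\ge s_k]\big]\le(1-a_*)T\bar\nu_k+s_k .
\]
We have $\bar\nu_J=1$ and $(1-a_*)^JT\le1$. Unrolling the recursion gives, for $0\le k\le J$,
\begin{equation}\label{eq:density}
T\bar\nu_k\le(1-a_*)^{-k}\Big(1+\sum_{j=1}^J(1-a_*)^{j-1}s_j\Big)=\Oh(2^ks).
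\end{equation}
In particular $\Prob[W_t^{(0)}>0]=\Oh(s/T)$.

\emph{Frozen positions.}
Condition on the stream, on all randomness of the levels above $k$, and on the signs of the training segment of level $k$.
This determines the level-$k$ entries and the active positions.
The coin $\xi^{(k)}_t$ is independent of all this and of the earlier auxiliary signs.
So, once the level-$k$ coins are averaged out, \eqref{eq:aux} makes the auxiliary signs independent and uniform.
Lemma~\ref{lem:light}(i) therefore applies to them. By Markov's inequality,
\[
\Prob[t\text{ is frozen at level }k]\le\frac{\E\big[\one[e_t^{(k)}\text{ light}]\,(1-\pi_t^{(k)})\big]}{\Delta_k}=\frac{\Prob[e_t^{(k)}\text{ light},\ A_t<a_*]}{\Delta_k}\le\frac{2\bar\nu_k\,e^{-c_1^2R_k/64}}{\Delta_k}.
\]
For $C_1\ge64/c_1^2$, this is at most $16k^2e^{-k}\bar\nu_k$.
By~\eqref{eq:density}, the sum over $k$ is $\Oh(s/T)$.

Thus each of the at most $T$ positions of the block has a nonzero weight with probability $\Oh(s/T)$.
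\end{proof}

\section{Lower bound in the online random order setting}\label{sec:lower}

We follow the argument of~\cite[Section 5]{GK}, with an arbitrary hard offline instance in place of the complete graph.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $f_1,\dots,f_m\in\F$ such that every $4\epsilon$-sparsifier of this list has size at least $s=s_\F(4\epsilon)$, and let $F=\sum_if_i$.
The input consists of $\lfloor n/m\rfloor$ copies of each $f_i$, padded to length $n$ with zero functions.
Let $\rho=\lfloor n/m\rfloor/n\ge1/(2m)$ and $t_j=2^j\lceil1600m^2/\epsilon^2\rceil$.

The number of copies of $f_i$ among the first $t$ items has mean $\rho t$ and variance at most $\rho t$.
By Chebyshev's inequality, it lies outside $(1\pm\epsilon/10)\rho t$ with probability at most $200m/(\epsilon^2t)$.
These probabilities sum to at most $1/4$ over all $i$ and all $t=t_j\le n$.

With probability at least $1/4$, none of these deviations occurs and the algorithm is correct on all prefixes.
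On this event, the weighted sum that it has output by time $t_j$ lies within $(1\pm1.2\epsilon)\rho t_jF$.
Earlier weights never change, so the items kept in $(t_j,t_{j+1}]$ have a weighted sum within $(1\pm3.6\epsilon)\rho t_jF$.
After merging copies and dividing by $\rho t_j$, they form a $4\epsilon$-sparsifier of $f_1,\dots,f_m$.
So there are at least $s$ of them.
For $n\ge4t_0^2$ there are at least $\frac12\log_2n$ such intervals, and the expected size is at least $\frac18s\log_2n$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACSZ} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem{ALS} R.~Alweiss, Y.~P.~Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

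\bibitem{BCPSS} N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic and C.~Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. In \emph{FOCS}, 2024.

\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011. arXiv:0907.2858.

\bibitem{BSS} J.~Batson, D.~A.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{BDM} V.~Braverman, P.~Drineas, C.~Musco, C.~Musco, J.~Upadhyay, D.~P.~Woodruff and S.~Zhou. Near optimal linear algebra in the online and sliding window models. In \emph{FOCS}, 2020.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.

\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.

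\bibitem{CLL} E.~Carlen, E.~H.~Lieb and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 13, 2006.

\bibitem{CLMMPS} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{CMP} M.~B.~Cohen, C.~Musco and J.~Pachocki. Online row sampling. \emph{Theory of Computing}, 16(15), 2020.

\bibitem{DY} J.~Dong and Y.~Yoshida. A batch-to-online transformation under random-order model. In \emph{NeurIPS}, 2023.

\bibitem{GK} M.~Gohda and N.~Kakimura. Online spectral approximation in random order streams. arXiv:1911.08800, 2019.

\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao and G.~Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

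\bibitem{JLLS} A.~Jambulapati, J.~R.~Lee, Y.~P.~Liu and A.~Sidford. Sparsifying sums of norms. In \emph{FOCS}, 2023.

\bibitem{KS} Y.~Kenneth-Mordoch and S.~Sapir. On the adversarial robustness of online importance sampling. arXiv:2507.02394, 2025.

\bibitem{KRR} J.~Kulkarni, V.~Reis and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, 2024.

\bibitem{LW} N.~Littlestone and M.~K.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem{MV} S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003. See also the same authors' Entropy, dimension and the Elton--Pajor theorem, arXiv:math/0201048.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

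\bibitem{RR} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

\bibitem{SY} S.~Sakaue and Y.~Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

\bibitem{Tal90} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.

\bibitem{Tal92} M.~Talagrand. Type, infratype and the Elton--Pajor theorem. \emph{Invent. Math.}, 107, 1992.

\bibitem{WY} D.~P.~Woodruff and T.~Yasuda. Online Lewis weight sampling. In \emph{SODA}, 2023.

\bibitem{WZZ} D.~P.~Woodruff, P.~Zhong and S.~Zhou. Near-optimal $k$-clustering in the sliding window model. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
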